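\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\VR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Logarithmic Bounds for Persistent Laplacian Drift\\
under One-Simplex Insertions in Random Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The persistent Laplacian compares two scales of a filtration, and its eigenvalues are widely used as features of point clouds. When the two scales coincide, inserting one simplex moves the spectrum by an amount that does not depend on the size of the data. We determine how far this guarantee extends to distinct scales for the Vietoris--Rips filtration of $n$ uniform random points in $[0,1]^d$. In every degree $1\le k\le d-1$, the largest total eigenvalue drift caused by one simplex is $\Theta(\log n)$ with high probability. The drift can be comparable to the whole spectral range until the larger scale reaches order $(\log n/n)^{1/d}$. Beyond a constant multiple of that scale, every insertion has bounded drift. In the plane, we also show that some triangle moves one eigenvalue of the sorted spectrum from $0$ to $\Omega(\log n/\log\log n)$. A size-independent Lipschitz bound therefore fails on typical data, and the scale above which it holds is determined up to a constant factor.
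\end{abstract}

\section{Introduction}\label{sec:intro}

Topological data analysis describes a point cloud through a growing family of simplicial complexes. The persistent Laplacian \cite{WNW20,MWW22} assigns a symmetric matrix to each pair $K\subseteq L$ in this family. Its kernel records the holes of $K$ that survive in $L$, and its positive eigenvalues carry further geometric information. Summaries such as their sum and their minimum serve as features in learning tasks, so their sensitivity to small changes of the complex matters.

Several kinds of stability are known. M\'emoli, Wan and Wang proved that up-persistent eigenvalues are monotone and stable in an interleaving sense \cite{MWW22}, and related theorems appear in \cite{LLW23,WFM25}. These results allow a shift of the scale and do not bound the height of a jump. Kirchner and Vittorietti identified the pairs of scales at which the operator can change \cite{KV26}, and Botnan and Dong proved Cheeger inequalities for its smallest positive eigenvalue \cite{BD26}. For random data, Kahle showed that the homology of the Rips complex of a sample from a smooth convex body vanishes above scale of order $(\log n/n)^{1/d}$ \cite{Kahle11}. Bobrowski, Kahle and Skraba found the order of the largest death-to-birth ratio in a cube \cite{BKS17}.

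The closest work is that of Anh, Dik and Anh \cite{ADA25}. They state that inserting a simplex $\sigma$ moves each eigenvalue by at most $2\|\partial\sigma\|_2$, whatever the scale and the size of the complex. They test this in degree one on uniform random points in the unit square. Their operator is built from a single complex, which is the case $K=L$. In that case their Weyl estimate gives the bound $\|\partial\sigma\|_2^2=k+2$ in degree $k$. This implies the stated inequality for $k\le2$. It must replace that inequality for $k\ge3$, because filling the boundary of a simplex attains it. In either form the bound is independent of the number of points.

This leads to our question: \emph{on uniform random points, how much of this guarantee survives when the two scales differ?} Let $T$ be the sum of the eigenvalue shifts caused by one insertion. It is also the operator norm of the update. For $n$ points in $[0,1]^d$ and $1\le k\le d-1$, we prove that with high probability
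\[
   \max T=\Theta(\log n),
\]
where the maximum runs over all insertions and all choices of the smaller scale.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A sharp lower bound.} We construct point sets on which one simplex has drift proportional to the number of points. They tolerate enough noise to occur in a random sample, and they give the exact order of the maximal drift below any scale $r\ge n^{-1/d}$.
\item \textbf{The range of the Lipschitz bound.} A size-independent bound holds once the larger scale exceeds a constant multiple of $(\log n/n)^{1/d}$. This order cannot be lowered.
\item \textbf{A jump of one eigenvalue.} For triangles in the unit square, a single eigenvalue of the sorted spectrum jumps by $\Omega(\log n/\log\log n)$. This is optimal up to the factor $\log\log n$.
\end{enumerate}
We know of no earlier estimate of these jumps for random filtrations.

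Section~\ref{sec:prelim} fixes definitions and records the rank-one form of an insertion. Section~\ref{sec:theorem} states and proves the main theorem. Section~\ref{sec:concl} lists what remains open.

\section{Problem Setup}\label{sec:prelim}

We first describe the filtration, then the operator, and then the effect of one insertion.

\subsection{Rips filtrations and insertions}

\begin{definition}[Rips filtration]
For a finite set $X\subset\R^d$, the complex $\VR_t=\VR_t(X)$ consists of the subsets of diameter at most $t$. The complex $\VR_{<t}$ consists of those of diameter less than $t$.
\end{definition}

We always assume that the pairwise distances in $X$ are distinct, as they almost surely are for a random sample. Many simplices still share a diameter. To reveal them one at a time, we fix any order by nondecreasing diameter in which faces precede cofaces. Our results hold for all such orders simultaneously.

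\begin{definition}[Insertion]
An \emph{insertion of scale $t$} in degree $k$ is a triple $(K,L,\sigma)$. Here $\sigma$ is a $(k+1)$-simplex of diameter $t$, the complex $L$ consists of the simplices preceding $\sigma$, and $K=\VR_s$ for some $0\le s<t$. We write $L'=L\cup\{\sigma\}$.
\end{definition}

Thus $K\subseteq\VR_{<t}\subseteq L\subset L'\subseteq\VR_t$. We denote the unique edge of length $t$ by $ab$. Every simplex of $L'$ outside $\VR_{<t}$ contains it.

\subsection{Chains, fillings, and the Laplacian}

Chains have real coefficients. The oriented $k$-simplices form an orthonormal basis of $C_k(L)$, with norm $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. A simplex with a repeated vertex is zero.

We use two standard identities \cite[Section~2.1]{Hatcher02}. The cone $x*[x_0,\dots,x_i]=[x,x_0,\dots,x_i]$ satisfies $\partial(x*w)=w-x*\partial w$, where the boundary of a vertex is the empty simplex. For two maps $f,f'$ on an ordered vertex set, the prism operator
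\begin{equation}\label{eq:prism}
 \Pi[x_0,\dots,x_i]=\sum_{l=0}^{i}(-1)^l[fx_0,\dots,fx_l,f'x_l,\dots,f'x_i]
 \qquad(x_0<\dots<x_i)
\end{equation}
satisfies $\partial\Pi+\Pi\partial=f'_\#-f_\#$.

\begin{definition}[Filling norm]
For a $k$-cycle $z$, let $F_L(z)=\min\{\|c\|:c\in C_{k+1}(L),\ \partial c=z\}$. We set $F_L(z)=\infty$ if $z$ does not bound in $L$.
\end{definition}

The filling norm is subadditive and does not increase as $L$ grows. Its square is the effective resistance of $z$; see \cite{BMN23}.

\begin{definition}[Up-persistent Laplacian \cite{WNW20,MWW22}]
Let $C^{K,L}=\{c\in C_{k+1}(L):\partial c\in C_k(K)\}$, and let $\partial^{K,L}\colon C^{K,L}\to C_k(K)$ be the restriction of $\partial$. The \emph{up-persistent Laplacian} is $\Delta^{K,L}=\partial^{K,L}(\partial^{K,L})^*$.
\end{definition}

We list its eigenvalues as $\lambda_1^{K,L}\le\lambda_2^{K,L}\le\cdots$. Its image is the space of cycles of $K$ that bound in $L$. For a nonzero such cycle $z$ and any $\omega\in C_k(K)$, the Cauchy--Schwarz inequality gives
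\begin{equation}\label{eq:test}
 \langle\omega,\Delta^{K,L}\omega\rangle=\|(\partial^{K,L})^*\omega\|^2
 \;\ge\;\frac{\langle\omega,z\rangle^2}{F_L(z)^2}.
\end{equation}

\subsection{Rank-one structure of an insertion}

The space $C^{K,L}$ consists of the chains in $C^{K,L'}$ whose coefficient on $\sigma$ is zero. Let $c$ be a unit vector of $C^{K,L'}$ orthogonal to $C^{K,L}$, or $c=0$ if the two spaces agree. Extending an orthonormal basis of $C^{K,L}$ by $c$ gives
\begin{equation}\label{eq:rankone}
 \Delta^{K,L'}=\Delta^{K,L}+(\partial c)(\partial c)^*.
\end{equation}
This is the one-simplex case of \cite[Theorem~3.1]{KV26}. The update has rank at most one, as in \cite{ADA25}, but $\partial c$ takes the place of $\partial\sigma$.

\subsection{Restated objective}

By \eqref{eq:rankone}, the shifts $\delta_j=\lambda_j^{K,L'}-\lambda_j^{K,L}$ are nonnegative. Taking traces shows that the \emph{total drift} is
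\begin{equation}\label{eq:T}
 T:=\sum_j\delta_j=\|\partial c\|^2=\bigl\|\Delta^{K,L'}-\Delta^{K,L}\bigr\|_{\rm op}.
\end{equation}
We seek the largest values of $T$ and of $\delta_j$ when $X$ is a set $X_n$ of $n$ independent uniform points in $[0,1]^d$. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $k$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{p{2.6cm}p{10.6cm}}
\hline\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$K=\VR_s$&The smaller complex, which stays fixed.\\
$L,\ L'$&The larger complex before and after inserting $\sigma$.\\
$t,\ ab$&The diameter of $\sigma$ and the edge of that length.\\
$F_L(z)$&The least norm of a chain of $L$ with boundary $z$.\\
$\delta_j,\ T$&The shift of the $j$-th eigenvalue and the sum of all shifts.\\
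$D_t$&The largest number of points of $X$ within distance $t$ of a point of $X$.\\
\hline\hline
\end{tabular}
\end{table}

\section{Quantitative bounds for drift in random filtrations}\label{sec:theorem}

We state the result, explain its three parts, and then prove it.

\subsection{Main theorem}

\begin{theorem}[One-simplex drift for uniform samples]\label{thm:main}
Fix $d\ge2$ and $k\ge1$. Let $r=r_n$ satisfy $nr^d\ge1$, and put
\[
 \Psi=\frac{\log n}{\log\bigl(2+\frac{\log n}{nr^d}\bigr)}.
\]
There is a constant $C=C(d,k)$ such that the following hold for $X_n$ with high probability.
\begin{enumerate}
\item[(i)] Every insertion of scale at most $r$ has $T\le C\Psi$. If $k\le d-1$, one of them has $T\ge\Psi/C$. In particular, for $k\le d-1$ the maximum of $T$ over the whole filtration is $\Theta(\log n)$.
\item[(ii)] Every insertion whose scale satisfies $nt^d\ge C\log n$ has $T\le C$.
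\item[(iii)] If $d=2$ and $k=1$, there are an insertion and an index $j$ with
\[
 \lambda_j^{K,L}=0,\qquad \lambda_j^{K,L'}\ge\frac{\log n}{C\log\log n}.
\]
\end{enumerate}
\end{theorem}

The last assertion of (i) is the case $r=\sqrt d$. For $nr^d=O(\log n)$, the proof shows that all eigenvalues at scales up to $r$ are $O(\Psi)$. In this range, part (i) says that a single simplex can change the operator by a constant fraction of the largest norm it ever has. At larger scales the vertex degrees keep growing, and yet by (ii) the drift falls to a constant.

Part (iii) does not follow from (i). The spectra before and after an insertion interlace, so a large total drift may be shared among many indices. A large shift at one index requires a long gap in the spectrum of the entire sample.

Section~\ref{ss:proof} contains the proof, Section~\ref{ss:example} a small example, and Section~\ref{ss:discuss} some consequences.

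\subsection{Theoretical guarantees}\label{ss:proof}

The proof uses five lemmas. The first collects elementary estimates, the next two lead to (ii) and (i), and the last two give (iii).

\begin{lemma}[Norm, cone, and gap estimates]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Every $c\in C_{k+1}(\VR_t)$ satisfies $\|\partial c\|^2\le(k+2)D_t\|c\|^2$. Hence $T\le(k+2)D_t$.
\item[(b)] Let $z$ be a $k$-cycle. Let $A$ be a nonempty set of vertices such that $\{x\}\cup\tau\in L$ for every $x\in A$ and every simplex $\tau$ of $z$. Then $F_L(z)^2\le(k+2)\|z\|^2/|A|$, with a filling supported on these simplices $\{x\}\cup\tau$.
\item[(c)] If $F_L(z)^2\le\|z\|^2/\mu$ for every cycle $z$ of $K$ that bounds in $L$, then every positive eigenvalue of $\Delta^{K,L}$ is at least $\mu$.
\end{enumerate}
\end{lemma}

Part (b) says that a cycle with many common neighbours has a small filling. For $K=L$, part (c) is one direction of the relation between resistance and spectral gap in \cite[Lemma~4.4]{BMN23}.

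\begin{proof}
Each $k$-simplex lies in at most $D_t$ simplices of dimension $k+1$, and each of these has $k+2$ facets. So (a) follows from Cauchy--Schwarz and \eqref{eq:T}.

For (b), the chain $|A|^{-1}\sum_{x\in A}x*z$ has boundary $z$. Each simplex receives at most $k+2$ terms, so the squared norm of this chain is at most $(k+2)|A|^{-2}\cdot|A|\,\|z\|^2$.

For (c), an eigenvector $z$ with positive eigenvalue lies in the image of $\Delta^{K,L}$. Apply \eqref{eq:test} with $\omega=z$.
\end{proof}

\begin{lemma}[Damping by midpoints]\label{lem:damp}
For an insertion of scale $t$, let $A$ be the set of points of $X$ within distance $t/8$ of the midpoint of $ab$. If $A\neq\emptyset$, then
\[
 T\le 2(k+2)^2D_t/|A|.
\]
\end{lemma}

Each point of $A$ dominates the edge $ab$ in the sense of edge collapses \cite{BP20}. One such point ensures that adding the edge and its cofaces does not change homology. The lemma is a spectral counterpart, in which the gain is the number of such points.

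\begin{proof}
Take $c$ from \eqref{eq:rankone} and write $c=c_0+a*b*w$. Here $c_0$ lies in $\VR_{<t}$, and $w$ is a $(k-1)$-chain on the common neighbours of $a$ and $b$ with $\|w\|\le1$. Then
\[
 \partial c=\partial c_0+b*w-a*w+a*b*\partial w .
\]
No simplex of $\partial c$ or of $\partial c_0$ contains $ab$, so $\partial w=0$. Hence $u=b*w-a*w$ is a cycle of $\VR_{<t}$ with $\|u\|^2\le2$.

The vertices of $u$ lie within $\sqrt3\,t/2$ of the midpoint of $ab$, and $\sqrt3/2+1/8<1$. Lemma~\ref{lem:basic}(b) gives a chain $e$ of $\VR_{<t}$ with $\partial e=u$ and $\|e\|^2\le2(k+2)/|A|$.

Now $\partial(c_0+e)=\partial c$, so $c_0+e$ belongs to $C^{K,L}$ and is orthogonal to $c$. It is also orthogonal to $a*b*w$, because their supports are disjoint. It is therefore orthogonal to $c_0$, which gives $\|c_0+e\|\le\|e\|$. By Lemma~\ref{lem:basic}(a),
\[
 T=\|\partial(c_0+e)\|^2\le(k+2)D_t\|e\|^2\le2(k+2)^2D_t/|A|.\qedhere
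\]
\end{proof}

\begin{lemma}[Folded sphere]\label{lem:fold}
Let $1\le k\le d-1$, let $N$ be a sufficiently large integer, and put $h=1/(4dN)$. There is a set $Z\subset[-6,6]^d$ of $O(N^d)$ points, pairwise at least $h$ apart, with the following property. If each point is moved by at most $h/4$, so that the pairwise distances become distinct, then the moved set has an insertion of scale $t\in(1,3)$ with $T\gtrsim N^d$.
\end{lemma}

We build a $k$-cycle with about $N^d$ simplices that has a filling of bounded norm at the first moment it bounds. Bobrowski, Kahle and Skraba locate the boundary of a cube in a random sample \cite[Section~5]{BKS17}. We fold part of that boundary until it fills a $d$-dimensional box. A set of $m$ points then needs only precision of order $m^{-1/d}$, which avoids the loss of a factor $\log\log n$. A fixed set of further points inside the cube controls how the cycle dies.

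\begin{proof}
We name each moved point by its original position. Coordinates and distances refer to original positions unless we say otherwise, while $\VR_t$ is the complex of the moved set. The move changes each distance by at most $h/2$.

\smallskip\noindent\emph{Step 1: the point set.}
Put $\eps=1/(200d)$, $\ell=1/N$ and $p=\lfloor\eps N/4\rfloor$. Identify $\R^{k+1}$ with the span of the first $k+1$ axes of $\R^d$, and let $\pi$ be the orthogonal projection onto it.

Let $\Gamma\colon[-5,E]\to\R^{d-k}$ be the following simple unit-speed path in the grid $\ell\Z^{d-k}$. For $u\le5$ we have $\Gamma(u)=(u,0,\dots,0)$. It continues along a Hamiltonian path of the grid points in $(5,0,\dots,0)+[0,p\ell]^{d-k}$, for example the row-by-row path. In $\R^{k+1}$, let
\[
 W_0=[-5,5]^{k+1},\qquad
 W_1=\bigcup_{0\le 2i<p}[2i\ell,(2i+1)\ell]\times[0,p\ell]^{k-1}\times[5,E].
\]
The union $W_0\cup W_1$ is a cube with disjoint boxes attached to one facet, so it is a ball. The map $\mathrm{id}_{\R^k}\times\Gamma$ embeds it in $\R^d$ and fixes $W_0$. Let $\Sigma$ be the image of its boundary. Then $\Sigma$ is a $k$-sphere made of $k$-cubes of the lattice $\ell\Z^d$, which we call \emph{tiles}. Their number is
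\[
 m\asymp N\cdot N^{k-1}\cdot N^{d-k}=N^d .
\]

Let $P=\Sigma\cap h\Z^d$. Divide each tile into cubes of side $h$, and each of these into the $k!$ simplices spanned by its increasing edge paths. This triangulates $\Sigma$ with vertex set $P$ and bounded vertex degrees. Let $z$ be the fundamental cycle of this triangulation.

Finally, let $Y=\partial W_0\cap\eps\Z^{k+1}$ and
\[
 G=\bigl\{\rho\,y/|y| : y\in Y,\ \rho\in\tfrac14\Z,\ 1\le\rho\le|y|-\tfrac14\bigr\},
 \qquad Z=P\cup G .
\]
The set $G$ lies in the interior of $W_0$ and does not depend on $N$. Take $K=\VR_s$ with $s=(\sqrt k+\frac12)h$. Then $z$ is a cycle of $K$, and every simplex of $K$ has diameter at most $(\sqrt k+1)h\le dh$. For large $N$ the points of $G$ are isolated in $K$.

\smallskip\noindent\emph{Step 2: comparison with a cycle of bounded size.}
Define $g\colon P\to Y$ by rounding each coordinate of $\pi x$ to the nearest multiple of $\eps$, with ties rounded up. Then $|x-g(x)|\le1/400$.

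Only $O(1)$ simplices of $z$ have a nonzero image under $g_\#$. Indeed, $g$ is constant on the image of $W_1$. A simplex in $\partial W_0$ has an edge in each of the $k$ directions of its $h$-cube. Its image is nonzero only if the rounding jumps across that cube in all $k$ directions, and there are $O(1)$ such cubes.

For $y\in Y$, let $f(y)=\rho_y\,y/|y|$ be the outermost point of $G$ on the ray through $y$. Then $|y|-\frac12<\rho_y\le|y|-\frac14$. Order $P$, and split $z=\sum_{y\in Y}z^y$ according to the value of $g$ at the first vertex of each simplex. With $\Pi$ the prism operator from the identity to $fg$, we have
\[
 (fg)_\#z-z=\sum_{y\in Y}\zeta^y,\qquad
 \zeta^y:=\partial\Pi z^y=(fg)_\#z^y-z^y-\Pi\partial z^y .
\]
Suppose $z^y\ne0$, and let $A^y$ be its vertex set. The cycle $\zeta^y$ has $O(|A^y|)$ simplices, and its coefficients are bounded. For $(fg)_\#z^y$, boundedness follows from the previous paragraph. For $\Pi\partial z^y$, every term of \eqref{eq:prism} retains the vertex $x_0$, and each vertex lies in boundedly many simplices of the triangulation. Thus $\|\zeta^y\|^2\lesssim|A^y|$.

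The set $A^y$ and the vertices of $\zeta^y$ lie within $1/20$ of a radial segment of length $1/2$ ending at $y$. Together they span a simplex of $\VR_1$. Lemma~\ref{lem:basic}(b) gives $F_{\VR_1}(\zeta^y)=O(1)$, and hence $F_{\VR_1}((fg)_\#z-z)=O(1)$.

Next put $f_\rho(y)=\min(\rho,\rho_y)\,y/|y|$ for $\rho=1,\frac54,\frac32,\dots$. These maps reach $f$ after $O(1)$ steps. The images of any simplex of $g_\#z$ under two consecutive maps together span a simplex of $\VR_1$. Apply the corresponding prism operators to $g_\#z$, whose $\ell^1$ norm is bounded. For $z_0=(f_1g)_\#z$ we obtain
\begin{equation}\label{eq:zz0}
 F_{\VR_1}(z-z_0)=O(1).
\end{equation}
The cycle $z_0$ has bounded integer coefficients, and its vertices lie on the unit sphere.

\smallskip\noindent\emph{Step 3: the first filling is bounded.}
Every $x\in Z$ has $|\pi x|\ge1$, and every simplex of $\VR_1$ has diameter less than $\sqrt2$. The projections of its vertices therefore have positive inner products with each other. So $\pi$ extends linearly to a map $\VR_1\to\R^{k+1}\setminus\{0\}$. It sends the class of $z$ to that of $\partial W_0$, because the image of $W_1$ projects into the half-space $x_{k+1}\ge5$. Hence $z$ does not bound in $\VR_1$.

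On the other hand, the vertices of $z_0$ span a simplex of $\VR_{2+h/2}$. By \eqref{eq:zz0}, there is an insertion $(K,L,\sigma)$ of scale $t\in(1,2+h/2]$ such that $z$ and $z_0$ bound in $L'$ and not in $L$.

For $\rho\in\{1,4\}$ we define $\phi_\rho\colon Z\to G$. It fixes $x$ if $|\pi x|\le\rho$. Otherwise $|\pi x|\ge\rho+\frac14$, and $\phi_\rho(x)$ is a point of $G$ of norm $\rho$ nearest to $\bar x=\rho\,\pi x/|\pi x|$. In this case $|\phi_\rho(x)-\bar x|\le1/400$. If neither $x$ nor $x'$ is fixed, then
\[
 |\bar x-\bar x'|\le\tfrac{\rho}{\rho+1/4}|x-x'|\le\tfrac{16}{17}|x-x'|.
\]
If only $x'$ is fixed, then $|\bar x-x'|^2\le|x-x'|^2-\frac1{16}$, because $\bar x$ is the nearest point to $x$ in the ball of radius $\rho$ in $\R^{k+1}$. So if an edge of $L'$ has an endpoint that is not fixed, the moved length of its image is at most
\[
 \bigl(t+\tfrac h2\bigr)-\tfrac1{96}+\tfrac1{200}+\tfrac h2<t .
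\]

It follows that $\phi_1$ fixes $a$ and $b$. Otherwise it would map $L'$ into $\VR_{<t}\subseteq L$ and fix $z_0$, so $z_0$ would bound in $L$. Hence $|a|=|b|=1$, and $\phi_4$ fixes every simplex of $L'$ containing $ab$. It maps every other simplex of $L'$ into $\VR_{<t}$. Thus $\phi_4$ is a simplicial map from $L'$ to itself that fixes $z_0$ and takes values in $G$.

So $z_0$ bounds in the subcomplex of $L'$ on $G$. This subcomplex and $z_0$ range over a finite set of possibilities that does not depend on $N$. Hence $F_{L'}(z_0)=O(1)$, and \eqref{eq:zz0} gives
\begin{equation}\label{eq:fillz}
 F_{L'}(z)=O(1).
\end{equation}

\smallskip\noindent\emph{Step 4: a test vector.}
Let $\widehat K$ be the complex of subsets of $P$ of $\ell^\infty$-diameter at most $dh$. It contains the $k$-simplices of $K$ and is contained in $L$. It is the nerve of the cubes $x+I$ with $x\in P$, where $I=[-dh/2,dh/2]^d$. By the nerve theorem it is homotopy equivalent to their union $\Sigma+I$.

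Consider the map of $\R$ that collapses each interval $[j\ell-dh/2,j\ell+dh/2]$ to $j\ell$ and is linear in between. Applied in every coordinate, it sends $Q+I$ into $Q$ for each tile $Q$. Both sets are convex, so straight-line homotopies show that $\Sigma+I\simeq\Sigma$. Hence $H_k(\widehat K)\cong\R$. Since $z$ does not bound in $L$, it spans this group, and every $k$-cycle of $K$ that bounds in $L$ already bounds in $\widehat K$.

Fix a smooth radial function $\psi$ on $\R^d$, supported in the unit ball, with integral $1$ over each $k$-plane through $0$. For a tile $Q$ with centre $o_Q$ and volume form $dx_Q$, oriented as in $z$, put
\[
 \beta_Q=h^{-k}\psi\bigl((x-o_Q)/h\bigr)\,dx_Q,
 \qquad
 \omega(\tau)=\sum_Q\int_\tau\beta_Q .
\]
Here $\tau$ is a $k$-simplex of $\widehat K$, regarded as an affine simplex. If a simplex of $\widehat K$ meets the support of $\beta_Q$, its vertices are within $\ell^\infty$-distance $(d+1)h<\ell/2$ of $o_Q$. It then lies in $Q$, where $\beta_Q$ has top degree and is closed. By Stokes' theorem, $\omega$ vanishes on the boundaries of $\widehat K$.

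Restrict $\omega$ to $K$. It is orthogonal to the image of $\Delta^{K,L}$, so $\Delta^{K,L}\omega=0$. Each tile contributes $1$ to $\langle\omega,z\rangle$ and $O(1)$ to $\|\omega\|^2$. By \eqref{eq:T}, \eqref{eq:test} and \eqref{eq:fillz},
\[
 T\ge\frac{\langle\omega,\Delta^{K,L'}\omega\rangle}{\|\omega\|^2}
 \ge\frac{m^2}{F_{L'}(z)^2\,\|\omega\|^2}\gtrsim m\asymp N^d.\qedhere
\]
\end{proof}

\bigskip
For the last two lemmas, let $d=2$ and $k=1$, and set
\[
 nt_0^2=0.9\log n,\qquad
 M=\Bigl\lfloor\frac{\log n}{1000\log\log n}\Bigr\rfloor,\qquad
 s=t_0/M,\qquad K=\VR_s(X_n).
\]
From now on $\eps$ denotes a small absolute constant, fixed in the next proof. Call a component of $K$ \emph{large} if its Euclidean diameter is at least $\eps t_0$. Join two large components if their convex hulls are within distance $20t_0$. We call the resulting connected classes \emph{clusters}.

\begin{lemma}[Geometry of a planar sample]\label{lem:sample}
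With high probability the following hold.
\begin{enumerate}
\item[(a)] If $t\ge t_0$ and $x,x'\in[0,1]^2$ satisfy $|x-x'|\le(1+2\eps)t$, then $\gtrsim\log n$ sample points lie within $(1-2\eps)t$ of both.
\item[(b)] Every cluster has $O(1)$ components, $O(M)$ vertices, and diameter $O(t_0)$.
\item[(c)] Some cycle of $K$ bounds in $\VR_{<2t_0}$ and not in $\VR_{t_0}$.
\end{enumerate}
\end{lemma}

The constant $0.9$ comes from a difference between two areas. An empty disc of area slightly above $\pi t^2/3\approx1.05\,t^2$ creates a hole in $\VR_t$. The common neighbours of two points at distance $t$ occupy a lens of area $(2\pi/3-\sqrt3/2)t^2\approx1.23\,t^2$. At scale $t_0$ some such discs are still empty, while all such lenses are well populated. The tree count in (b) and the ring in (c) follow \cite[Lemma~4.2 and Section~5]{BKS17}.

\begin{proof}
(a) Moving $x$ and $x'$ towards their midpoint by at most $(1+2\eps)(t-t_0)/2$ each reduces the claim to $t=t_0$. Round both points, with error at most $\eps t_0$, to a grid in the square of mesh $\asymp t_0$. It suffices to treat the intersections of two discs of radius $(1-3\eps)t_0$ whose centres are grid points at most $(1+4\eps)t_0$ apart. Fix $\eps<1/10$ so small that these lenses have area at least $1.2\,t_0^2$.

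Reflection in a side of the square sends the part of a lens beyond that side into the lens. So a lens that meets one side has at least half of its area in the square. A lens that meets two sides has at least a quarter. The numbers of lenses that meet zero, one and two sides are $O(n)$, $O(\sqrt n)$ and $O(1)$. Their expected numbers of sample points are at least $\mu\log n$, with $\mu=1.08$, $0.54$ and $0.27$ respectively. For a small constant $\eta>0$, the Chernoff bound shows that such a count is below $\eta\log n$ with probability at most $n^{-\mu+0.01}$. A union bound proves (a).

(b) By Cayley's formula, the expected number of connected $j$-sets of vertices of $K$ is at most
\[
 q_j=\frac{n^j}{j!}\,j^{j-2}(\pi s^2)^{j-1}\le en\,(e\pi ns^2)^{j-1}.
\]
Since $ns^2=(\log n)^{-1+o(1)}$, we have $q_{\lceil\gamma M\rceil}\le n^{1-\gamma/1000+o(1)}$ for each fixed $\gamma>0$. Taking $\gamma=2000$ shows that, with high probability, every component has $O(M)$ vertices and hence diameter $O(t_0)$.

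A large component contains a connected $j$-set with $j=\lceil\eps M\rceil$. Let $\nu=\lceil2000/\eps\rceil$. The expected number of $\nu$-tuples of disjoint connected $j$-sets whose union has diameter at most $t_0\log n$ is at most
\[
 q_j^{\,\nu}\,(\pi t_0^2\log^2n)^{\nu-1}\le n^{1-\nu\eps/1000+o(1)}=o(1).
\]
A cluster with $\nu$ or more components would contain $\nu$ of them whose union has diameter $O(t_0)$. So with high probability there is no such cluster, which proves (b).

(c) First replace $X_n$ by a Poisson process of intensity $n$. In a square of side $2t_0$ with centre $o$, mark $10M$ equally spaced points on the circle of radius $3t_0/4$ about $o$. The discs of radius $s/5$ about the marks are disjoint. Consider the event that each of them contains a sample point, while the disc of radius $0.58\,t_0$ about $o$ contains none. For large $n$ its probability is
\[
 n^{-0.9\pi(0.58)^2}\bigl(1-e^{-\pi ns^2/25}\bigr)^{10M}\ge n^{-0.97}.
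\]
There are $\gtrsim n/\log n$ disjoint such squares. So the event occurs in one of them except with probability at most $\exp(-n^{0.02})$. The Poisson process has exactly $n$ points with probability $\gtrsim n^{-1/2}$, and conditioning on this transfers the conclusion to $X_n$.

Choosing one sample point near each mark gives a cycle of $K$ that winds once around $o$. Its diameter is less than $2t_0$, so it bounds in $\VR_{<2t_0}$. Suppose that $o=\sum_{i=1}^3\alpha_ix_i$ is a convex combination of sample points at pairwise distances at most $t_0$. Then
\[
 \sum_i\alpha_i|x_i-o|^2=\sum_{i<i'}\alpha_i\alpha_{i'}|x_i-x_{i'}|^2\le t_0^2/3<(0.58\,t_0)^2,
\]
which contradicts the emptiness of the disc. So no triangle of $\VR_{t_0}$ covers $o$, and the cycle does not bound there.
\end{proof}

\begin{lemma}[A spectral gap for the whole sample]\label{lem:gap}
Suppose that (a) and (b) of Lemma~\ref{lem:sample} hold. For every insertion $(K,L,\sigma)$ of scale $t\in(t_0,2t_0)$, every positive eigenvalue of $\Delta^{K,L'}$ is $\gtrsim M$.
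\end{lemma}

We split a cycle into small cycles and a coarse remainder, using an average over shifted grids as in the Federer--Fleming deformation argument \cite{FF60}. To fill the remainder locally, we use a theorem of Chambers, de Silva, Erickson and Ghrist. The \emph{shadow} of a Rips complex is the union of the convex hulls of its simplices. For a finite planar set, the natural map from the Rips complex to its shadow induces a bijection on components and an isomorphism on their fundamental groups \cite[Theorem~3.1 and Proposition~5.1]{CDEG10}. It therefore induces an isomorphism on $H_1$.

\begin{proof}
Let $z$ be a cycle of $K$ that bounds in $L'$. By Lemma~\ref{lem:basic}(c), it suffices to prove $F_{L'}(z)^2\lesssim\|z\|^2/M$. For each component $B$ of $K$, the restriction $z_B$ of $z$ is a cycle.

\smallskip\noindent\emph{Step 1: removing small cycles.}
Let $B$ be large. For $0\le i<\lfloor\eps M/6\rfloor$, consider the square grid of mesh $\eps t_0/2$ shifted by $(3is,3is)$, with half-open cells. Parallel lines of different grids are at least $3s$ apart. So each vertex is within distance $s$ of at most two grids, and each edge of $K$ joins different cells in at most two grids.

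Since $B$ has $O(M)$ vertices, Markov's inequality gives a grid with two properties. Only $O(1)$ vertices of $B$ lie within distance $s$ of it. Also, the restriction $z^\times$ of $z_B$ to edges joining different cells has $\|z^\times\|^2\lesssim\|z_B\|^2/M$. By the first property, $z^\times$ has $O(1)$ edges. Hence $\|z^\times\|_1^2\lesssim\|z_B\|^2/M$.

For each cell $Q$ containing a vertex $x_Q$ of $B$, let $z_Q$ be the restriction of $z_B$ to edges inside $Q$. Then $\tilde z_Q=z_Q-x_Q*\partial z_Q$ is a cycle. Moreover, $\sum_Q\|\partial z_Q\|_1=\|\partial z^\times\|_1\le2\|z^\times\|_1$. So, with $\hat z_B=z_B-\sum_Q\tilde z_Q$,
\begin{equation}\label{eq:coarse}
 \|\hat z_B\|_1^2\lesssim\|z_B\|^2/M,\qquad \sum_Q\|\tilde z_Q\|^2\lesssim\|z_B\|^2 .
\end{equation}
The cycle $\hat z_B$ lies in $\VR_{<t}$ and has its vertices in $B$.

Let $\hat z$ be the sum of the $\hat z_B$ over all large $B$. Then $z-\hat z$ is the sum of the cycles $\tilde z_Q$ and of the cycles $z_B$ with $B$ not large. These cycles have disjoint vertex sets, each of diameter less than $\eps t_0$. By Lemma~\ref{lem:sample}(a) with $x=x'$, we may apply Lemma~\ref{lem:basic}(b) in $\VR_{<t}$ to each of them with $|A|\gtrsim\log n$. Every triangle of such a filling has two vertices in the cycle it fills, so the fillings have disjoint supports. Therefore
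\begin{equation}\label{eq:small}
 F_{L'}(z-\hat z)^2\lesssim\|z\|^2/\log n .
\end{equation}
In particular, $\hat z$ bounds in $L'$.

\smallskip\noindent\emph{Step 2: each cluster bounds locally.}
Write $\hat z=\partial c_0+\partial c_1$, where $c_0$ lies in $\VR_{<t}$ and $c_1=\sum_xw_x[a,b,x]$ lies in $L'$. The coefficient of $ab$ shows that $\sum_xw_x=0$. So $\partial c_1$ is a cycle of $\VR_{<t}$, supported in the disc of radius $t$ about $a$.

For a cluster $\mathcal C$, let $\hat z_{\mathcal C}=\sum_{B\in\mathcal C}\hat z_B$, and let $U_{\mathcal C}$ be the union of the convex hulls of its components. The disc about $a$ meets at most one of these regions. If it meets $U_{\mathcal C}$, add the disc to $U_{\mathcal C}$ and put $\xi_{\mathcal C}=\hat z_{\mathcal C}-\partial c_1$. For every other cluster put $\xi_{\mathcal C}=\hat z_{\mathcal C}$. If the disc meets no region, treat $-\partial c_1$ as a separate piece whose region is the disc.

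We have split $\partial c_0$ into cycles whose winding numbers vanish outside pairwise disjoint regions. The winding number of $\partial c_0$ vanishes outside the shadow of $\VR_{<t}$. Hence so does that of each piece.

Let $X_{\mathcal C}$ be the set of sample points within distance $t$ of $U_{\mathcal C}$, and let $S$ be the shadow of $\VR_{<t}(X_{\mathcal C})$. On $U_{\mathcal C}$, the set $S$ agrees with the shadow of $\VR_{<t}$. So $\xi_{\mathcal C}$ has winding number zero about every point outside $S$. By Alexander duality it bounds in $S$, and by the shadow theorem it bounds in $\VR_{<t}(X_{\mathcal C})$.

Call a $2$-chain \emph{elementary} if it is a triangle of $\VR_{<t}(X_{\mathcal C})$, or a difference $[a,b,x]-[a,b,x']$ of two triangles of $L'$ with vertices in $X_{\mathcal C}$. We have shown that $\hat z_{\mathcal C}$ is a linear combination of boundaries of elementary chains. All these boundaries lie in $\VR_{<t}(X_{\mathcal C})$.

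\smallskip\noindent\emph{Step 3: local fillings can be chosen small.}
The set $X_{\mathcal C}$ has diameter $O(t)$. So there is a map $g\colon X_{\mathcal C}\to X_{\mathcal C}$ with $O(1)$ values and $|x-gx|\le\eps t$. Under $g_\#$, boundaries of elementary chains become integer vectors of $\ell^1$ norm at most $4$ in a space of bounded dimension. There are only boundedly many sets of such vectors. Hence some combination $e$ of elementary chains satisfies
\[
 g_\#\partial e=g_\#\hat z_{\mathcal C},\qquad\|e\|_1\lesssim\|\hat z_{\mathcal C}\|_1 .
\]
The cycle $\zeta=\hat z_{\mathcal C}-\partial e$ lies in $\VR_{<t}(X_{\mathcal C})$ and has $g_\#\zeta=0$.

For distinct values $v,v'$ of $g$ with $|v-v'|\le(1+2\eps)t$, Lemma~\ref{lem:sample}(a) provides a sample point $y_{vv'}=y_{v'v}$ within $(1-2\eps)t$ of both. Put $y_{vv}=v$. For an edge $xx'$ of $\VR_{<t}(X_{\mathcal C})$, write $v=gx$, $v'=gx'$ and $y=y_{vv'}$, and define
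\[
 \Phi[x,x']=y*\bigl([v,x]+[x,x']+[x',v']\bigr).
\]
This chain consists of at most three triangles of $\VR_{<t}$, and
\[
 \partial\Phi[x,x']=[x,x']+\bigl([v,x]-[v',x']\bigr)-\bigl([v,y]+[y,v']\bigr).
\]
Sum this identity with the coefficients of $\zeta$. The first bracket cancels because $\partial\zeta=0$. The second depends linearly on $g_\#[x,x']$, so it cancels because $g_\#\zeta=0$. Thus $\partial\Phi\zeta=\zeta$.

The chain $e+\Phi\zeta$ therefore fills $\hat z_{\mathcal C}$ in $L'$, and its $\ell^1$ norm is $\lesssim\|\hat z_{\mathcal C}\|_1$. Its vertices lie within $4t<8t_0$ of the convex hulls of the components of $\mathcal C$. So different clusters have fillings with disjoint supports. Each cluster has $O(1)$ components, and \eqref{eq:coarse} gives
\[
 F_{L'}(\hat z)^2\lesssim\sum_{\mathcal C}\|\hat z_{\mathcal C}\|_1^2
 \lesssim\sum_{B\text{ large}}\|\hat z_B\|_1^2\lesssim\|z\|^2/M .
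\]
Together with \eqref{eq:small}, this proves the lemma.
\end{proof}

\bigskip
\noindent\textbf{Assembling the proof of Theorem~\ref{thm:main}.}
\begin{proof}
\emph{Part (ii).} Divide $[0,1]^d$ into congruent subcubes of volume between $100\log n/n$ and $200\log n/n$. By the Chernoff bound, with high probability each contains between half and twice its expected number of points. Define $t_1$ by $nt_1^d=C_1\log n$, with $C_1$ so large that the subcubes have diameter at most $t_1/16$.

Let $t_1\le t\le\sqrt d$. The subcubes that meet a ball of radius $t$ lie in the concentric ball of radius $2t$, so $D_t\lesssim nt^d$. A ball of radius $t/8$ centred in $[0,1]^d$ contains all subcubes that meet the concentric ball of radius $t/16$. It therefore holds $\gtrsim nt^d$ points. Lemma~\ref{lem:damp} gives $T=O(1)$.

\smallskip
\emph{Upper bound in (i).} Put $u=\log n/(nr^d)$, so that $\Psi=\log n/\log(2+u)$. Note that $\Psi\to\infty$ and $\Psi\le2\log n$. By (ii), we need only consider scales up to $t_2=\min(r,t_1)$.

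Cover $[0,1]^d$ by $O(n)$ grid cubes of side $t_2$. Each contains $j$ or more points with probability at most $(ent_2^d/j)^j$. We have
\[
 \frac{\Psi}{nt_2^d}=\frac{\max(u,1/C_1)}{\log(2+u)}\gtrsim\sqrt{2+u}.
\]
For $j=\lceil C_2\Psi\rceil$ with $C_2$ large, this probability is at most $(2+u)^{-j/2}\le n^{-2}$. So $D_{t_2}\lesssim\Psi$ with high probability, as in the classical maximum-degree estimates \cite{Penrose03}. Lemma~\ref{lem:basic}(a) gives $T\lesssim\Psi$.

\smallskip
\emph{Lower bound in (i).} For a constant $\gamma\in(0,1)$ to be chosen, put
\[
 N=\lfloor(\gamma\Psi)^{1/d}\rfloor,\qquad
 \theta=\min(3^{-d}nr^d,\,N^d),\qquad
 \alpha=(\theta/n)^{1/d}.
\]
Then $3\alpha\le r$ and $1\le N^d/\theta\lesssim2+u$. The unit cube contains $\gtrsim n/\log n$ disjoint translates of $[-10\alpha,10\alpha]^d$. In each, place the corresponding translate of $\alpha Z$, with $Z$ from Lemma~\ref{lem:fold}.

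Call such a box \emph{good} if each ball of radius $\alpha h/4$ about a placed point contains exactly one sample point, and the box contains no others. For a Poisson process of intensity $n$, the expected number of points in one ball is $\kappa\asymp\theta/N^d$. A box is good with probability $\kappa^{|Z|}e^{-20^d\theta}$, which is at least
\[
 \exp\bigl(-C_3N^d\log(2+u)\bigr)\ge n^{-C_3\gamma}.
\]
Here $C_3\ge1$ does not depend on $\gamma$. Take $\gamma=1/(2C_3)$. By independence, a good box exists except with probability at most $\exp(-n^{1/3})$. Conditioning on exactly $n$ points transfers this to $X_n$.

The points in a good box are more than $3\alpha$ from all other sample points. At scales below $3\alpha$, the persistent Laplacians therefore split as direct sums over this set and its complement. Lemma~\ref{lem:fold} gives an insertion of scale in $(\alpha,3\alpha)$ with $T\gtrsim N^d\gtrsim\Psi$.

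\smallskip
\emph{Part (iii).} Take the insertion at which the cycle of Lemma~\ref{lem:sample}(c) first bounds. Its scale lies in $(t_0,2t_0)$, and it increases the rank of $\Delta^{K,L}$. Let $j$ be the index of the smallest positive eigenvalue of $\Delta^{K,L'}$. Then $\lambda_j^{K,L}=0$, while Lemma~\ref{lem:gap} gives $\lambda_j^{K,L'}\gtrsim M\asymp\log n/\log\log n$.
\end{proof}

\subsection{Sample computation}\label{ss:example}

The mechanism of Lemma~\ref{lem:fold} can be checked by hand on an abstract complex. Let $K$ be a cycle with $3q$ edges, where $q\ge2$, and let $z$ be its fundamental cycle. Choose three vertices that cut it into arcs of $q$ edges. Let $L$ be the union of the three full simplices on these arcs, and let $\sigma$ be the triangle on the chosen vertices.

The cycle $z$ does not bound in $L$, so $\Delta^{K,L}=0$. A filling in $L'$ consists of $\sigma$ together with fillings of the three arcs, each closed by its chord. A closed arc has squared norm $q+1$. The up-Laplacian of a full simplex on $q+1$ vertices acts on cycles as multiplication by $q+1$, so each closed arc has filling norm $1$. Hence $F_{L'}(z)^2=4$, and the only positive eigenvalue of $\Delta^{K,L'}$ is $\|z\|^2/4=3q/4$. For $q=5$ the shift is $3.75$, which exceeds $2\|\partial\sigma\|_2\approx3.46$.

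\subsection{Discussion}\label{ss:discuss}

The total drift is the exact error budget for Lipschitz spectral statistics. If $\varphi$ is $1$-Lipschitz, an insertion changes $\sum_j\varphi(\lambda_j)$ by at most $T$, and the sum of the eigenvalues changes by exactly $T$. Parts (i) and (ii) also hold for the full persistent Laplacian, since its down part depends only on $K$. Degree zero behaves differently: there $K$ contains every vertex, and $T=2$ for every insertion.

The threshold in (ii) has the right order. For $1\le k\le d-1$ and $r=\sqrt d$, the proof of (i) produces an insertion with $T\gtrsim\log n$ at a scale with $nt^d\asymp\log n$. In the plane, the jump in (iii) occurs at $nt^2>0.9\log n$. This is well above the connectivity threshold $nt^2\sim\pi^{-1}\log n$ \cite{Penrose03}, so connectivity of the larger complex does not ensure stability.

Randomness still helps a great deal. Lemmas~\ref{lem:basic}(a) and~\ref{lem:fold} show that the largest total drift over all $n$-point sets in $\R^d$ is $\Theta(n)$ for $1\le k\le d-1$. A uniform sample reduces this to $\Theta(\log n)$. Our constants are far from optimal, and the theorem makes no prediction for samples as small as the twenty points used in \cite{ADA25}.

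\section{Conclusion}\label{sec:concl}

We have determined how far the size-independent insertion bound of \cite{ADA25} extends to two scales on uniform random data. In degrees $1\le k\le d-1$, the best bound on the total drift over the whole filtration has order $\log n$. A constant bound holds above scale of order $(\log n/n)^{1/d}$ and fails below it. In the plane, the failure is visible in a single eigenvalue.

Two questions remain. For $d=2$ and $k=1$, we have placed the largest shift of one sorted eigenvalue between orders $\log n/\log\log n$ and $\log n$, but we have not found its exact order or extended this lower bound to higher dimensions. In degrees $k\ge d$ our upper bounds hold, but the folded sphere is unavailable and we have no matching lower bound.

\end{document}
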